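# How Many Constraints Survive Pruning in Set-Membership Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Set-membership estimation* (SME) describes an unknown parameter in $\mathbb R^n$ by one quadratic constraint per measurement. Before computing enclosing ellipsoids, Tang, Lasserre and Yang discard every constraint that the first-order moment relaxation proves redundant. In their pendulum experiment, 19 of 1000 constraints remain. We determine the worst-case order of this number. For independent noise that is uniform in a ball of dimension at most $n$, the largest expected number of survivors over all sequences of $N$ regressors is $\Theta(\min\{N,n^2\})$. If the noise comes within $x$ of its bound with probability of order $x^\alpha$, the answer is $\Theta(\min\{N,n^{1+\alpha}\})$. Only $O(n^{1+\alpha/2})$ constraints are needed, so the first-order test squares the worst-case number of constraints per parameter. For ergodic dynamical systems, the counts converge in distribution to limits obeying the same upper bounds, and the second-order test is asymptotically exact.

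**Keywords:** Set-Membership Estimation, Constraints Pruning, Semidefinite Relaxations

## 1. Introduction

Let $\theta_\star\in\mathbb R^n$ be observed through
$$y_k=\Phi_k\theta_\star+\epsilon_k,\qquad k=1,\dots,N,$$
with known regressors $\Phi_k\in\mathbb R^{m\times n}$ and bounded noise. After dividing each measurement by its noise bound, $\|\epsilon_k\|\le1$. In terms of the error $\delta=\theta-\theta_\star$, the parameters compatible with the data form the set
$$\mathcal S=\{\delta\mid g_k(\delta)\ge0,\ k=1,\dots,N\},\qquad g_k(\delta)=1-\|\epsilon_k-\Phi_k\delta\|^2. \tag{SME}$$

**Constraints Pruning.** A sums-of-squares (SOS) program for an ellipsoid enclosing $\mathcal S$ has one semidefinite block per constraint (Nie and Demmel, 2005). Tang et al. (2024, Algorithm 1) therefore test the constraints in turn, and delete those that follow from the others in the first-order relaxation. The size of every later program depends on how many survive. We ask whether that number grows with $N$, how it depends on $n$, and how far it exceeds what is necessary. Two examples fix ideas.

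**Example 1 (Open-Loop Experiments).** In regression and finite impulse response identification, the regressors are chosen in advance. They may be badly conditioned and may differ in size by many orders of magnitude.

**Example 2 (State-Space Models).** Let $x_{k+1}=\Theta z_k+\epsilon_k\in\mathbb R^m$, where $z_k\in\mathbb R^{n_z}$ is a known function of the state and input. Then $n=mn_z$ and $\Phi_k=z_k^{\mathsf T}\otimes I_m$. The regressors now depend on earlier noise.

**Challenges.** The test does not examine $\mathcal S$. It examines a random spectrahedron of dimension $n(n+3)/2$, in which the linear and quadratic parts of a constraint share the same slack. The constraints are not identically distributed, and no single normalization of the regressors suits both parts.

**Contributions.** We bound the expected number of survivors for every sequence of regressors, independently of $N$ and of any condition number (Theorem 2). We prove a matching lower bound for every $N$ (Theorem 3). We then treat ergodic trajectories, and show that the excess over the necessary constraints disappears asymptotically at relaxation order two (Theorem 4).

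**Paper Organization.** Section 2 treats open-loop experiments, Section 3 treats dynamical systems, and Section 4 concludes. Appendix A lists standard tools, Appendices B–E contain the proofs, and Appendix F reviews related work.

## 2. Pruning by First-Order Relaxations

Put $B_k=\Phi_k^{\mathsf T}\Phi_k$. The first-order relaxation replaces $\delta\delta^{\mathsf T}$ by a matrix $Z$:
$$\hat g_k(\delta,Z)=1-\|\epsilon_k\|^2+2\epsilon_k^{\mathsf T}\Phi_k\delta-\langle B_k,Z\rangle,$$
$$\mathcal K_{\mathcal I}=\{(\delta,Z)\mid Z\succeq\delta\delta^{\mathsf T},\ \hat g_i(\delta,Z)\ge0\ \text{for } i\in\mathcal I\}.$$
Write $\mathcal K=\mathcal K_{\{1,\dots,N\}}$. The pruning algorithm starts with $\mathcal I=\{1,\dots,N\}$. For $k=1,\dots,N$, it deletes $k$ if $\hat g_k\ge0$ on $\mathcal K_{\mathcal I\setminus\{k\}}$. The test is invariant under translation of the parameter, so it does not require knowing $\theta_\star$.

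Let $\mathsf F_N$ be the number of survivors. Call a constraint *active* if $g_k$ vanishes somewhere on $\mathcal S$, and let $\mathsf A_N$ be the number of active constraints. Let $\mathcal Q_\kappa(\mathcal I)$ be the cone of combinations of $1$ and $(g_i)_{i\in\mathcal I}$ with SOS coefficients, each term having degree at most $2\kappa$.

**Proposition 1 (Surviving Constraints).** *Suppose $\|\epsilon_k\|<1$ for all $k$.*

*(i) If $k$ survives, then $\hat g_k$ vanishes somewhere on $\mathcal K$.*

*(ii) If some $(\delta,Z)$ with $Z\succeq\delta\delta^{\mathsf T}$ violates only the constraint $\hat g_k\ge0$, then $k$ survives.*

*(iii) Pruning leaves every $\mathcal Q_\kappa$ unchanged. The active constraints alone define $\mathcal S$.*

By (iii), pruning changes none of the SOS ellipsoids. To count survivors, write $\epsilon_k=(1-d_k/m)\,\omega_k$ with $\|\omega_k\|=1$ and $0\le d_k\le m$. Let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^m$.

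**Assumption 1 (Noise Near Its Bound).** The $\epsilon_k$ are independent. There are $\alpha,a,b>0$ such that, for all $k$ and all Borel sets $E$,
$$a\,x^\alpha\sigma(E)\ \le\ \mathbb P(d_k\le x,\ \omega_k\in E)\ \le\ b\,x^\alpha\sigma(E).$$
The lower bound is required for $0\le x\le1$, and the upper bound for all $x\ge0$.

Uniform noise on the ball has $\alpha=1$, $a=1/2$, $b=1$ for every $m$. Scalar triangular noise has $\alpha=2$, and arcsine noise has $\alpha=1/2$. Below, $c$ and $C$ denote positive constants depending only on $\alpha,a,b$.

**Theorem 2 (Number of Survivors).** *Let Assumption 1 hold, and let the regressors be deterministic or independent of the noise. Suppose every $B_k$ has the form $\bar B_k\otimes I_r$; the choice $r=1$ is always allowed. Then, for every $N$,*
$$\mathbb E\,\mathsf F_N\le Cn\big[(n/r)^\alpha+n^{\alpha/2}+\log^3m\big], \tag{1}$$
$$\mathbb E\,\mathsf A_N\le Cn\big[n^{\alpha/2}+\log^3m\big]. \tag{2}$$

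The proof is in Appendix C. It assigns the measurements weights $\pi_k$ of total mass at most $2n$, and rescales the constraints accordingly. A randomized projection method then combines constraints into a certificate that bounds a given linear form by $O(\sqrt n)$. A matrix version bounds the quadratic part of a constraint by $O(n/r)$. That version leaves linear terms behind, which we cancel using an independent set of measurements. Constraint $k$ survives only if its rescaled slack is at most the resulting bound. Apart from a few measurements of large weight, this has probability $O(\pi_k[n^{\alpha/2}+(n/r)^\alpha])$.

**Theorem 3 (Matching Lower Bound).** *Let Assumption 1 hold. Let $\Phi_k=e_1\varphi_k^{\mathsf T}$, where the $\varphi_k$ are independent, uniform on the unit sphere of $\mathbb R^n$, and independent of the noise. Then, for all $m,n,N$,*
$$\mathbb E\,\mathsf F_N\ge c\min\{N,n^{1+\alpha}\}.$$

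The proof is in Appendix D. For $m\le n$, the two theorems give
$$\sup_{\Phi_1,\dots,\Phi_N}\mathbb E\,\mathsf F_N\ \asymp\ \min\{N,n^{1+\alpha}\}. \tag{3}$$

**The Cost of the First-Order Test.** Take uniform scalar noise and $N=n^2$ isotropic regressors. On average the algorithm keeps a constant fraction of the data, although only a fraction $O(n^{-1/2})$ is active.

## 3. Trajectories of Dynamical Systems

We now let the regressors depend on past noise.

**Assumption 2 (Ergodic Regressors).**

(a) For a filtration $(\mathcal F_k)$, the regressor $\Phi_k$ is $\mathcal F_k$-measurable. The noise $\epsilon_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

(b) The $\epsilon_k$ satisfy Assumption 1 and share a rotation-invariant law. For some $b_0>0$, $\mathbb P(1-\|\epsilon_k\|^2\le x)\sim b_0x^\alpha$ as $x\to0$.

(c) There is a probability law $\lambda$ with finite moment of order $2\alpha$ such that $N^{-1}\sum_{k\le N}f(\Phi_k)\to\int f\,d\lambda$ in probability for every continuous $f=O(1+\|\Phi\|^{2\alpha})$. No nonzero $\delta$ satisfies $\Phi\delta=0$ for $\lambda$-almost every $\Phi$.

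**Theorem 4 (Long Trajectories).** *Under Assumption 2, the following hold as $N\to\infty$.*

*(i) The pair $(\mathsf F_N,\mathsf A_N)$ converges in distribution to a pair $(\mathsf F_\infty,\mathsf A_\infty)$ whose law depends only on $\lambda$ and $\alpha$.*

*(ii) The limits satisfy (1) and (2), with any $r$ for which $\Phi^{\mathsf T}\Phi=\bar B\otimes I_r$ holds $\lambda$-almost surely.*

*(iii) With probability tending to one, the same algorithm run with the second-order relaxation returns exactly the active constraints.*

The proof is in Appendix E. In Example 2 we may take $r=m$. For uniform noise and $n_z\ge m$, this gives $\mathbb E\,\mathsf F_\infty=O(mn_z^2)$, which is $O(n^{3/2})$ when $n_z=O(m)$.

**Sharpness of (2).** Let $m=1$ and let $\lambda$ be uniform on the sphere. The proof identifies $\mathsf A_\infty$ with the number of vertices of the convex hull of a Poisson process of intensity proportional to $\|x\|^{-n-\alpha}$. By Kabluchko (2023, Theorem 1.5), the mean of this number is asymptotic to $c_\alpha n^{1+\alpha/2}$ as $n\to\infty$, with $c_\alpha>0$. So the exponent in (2) is also optimal.

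**Arbitrary Feedback.** Some restriction on feedback is necessary. Take $n=2$, $m=1$, uniform noise and independent isotropic regressors. For every $M$ we have $\mathbb P(\mathsf A_\infty\ge M)>0$. By the Hewitt–Savage law, $\mathsf A_N\ge M$ infinitely often, almost surely. A policy that switches the regressors off at the first such time retains $M$ active constraints forever.

## 4. Conclusions

First-order pruning reduces arbitrarily many open-loop measurements to $O(n^{1+\alpha})$ constraints on average when $m\le n$, without changing any SOS ellipsoid. This order is attained, whereas the worst-case order for active constraints is $n^{1+\alpha/2}$. We have not shown that the dependence on $r$ is sharp or that the term $\log^3m$ is needed. Our result for dynamical systems is asymptotic, and a finite-sample version under mixing conditions remains open.

## Appendix A. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $[Y]_\gamma=(\mathbb E\|Y\|^\gamma)^{1/\gamma}$. We use the following standard results.

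**Rosenthal's inequality** (Pinelis, 1994). For independent $Y_k$ in a Euclidean space and $\gamma\ge2$,
$$\Big[\sum_k Y_k\Big]_\gamma\le\Big\|\sum_k\mathbb EY_k\Big\|+C_\gamma\max_{s\in\{2,\gamma\}}\Big(\sum_k\mathbb E\|Y_k\|^s\Big)^{1/s}.$$

**Moments on the sphere.** If $v$ is uniform on a sphere and $T$ is a matrix, then $[Tv]_s\le C_s[Tv]_2$.

**Matrix Bernstein inequality** (Tropp, 2012). Let $X_k$ be independent, centered, symmetric $D\times D$ matrices. If $\|X_k\|_{\rm op}\le\rho$ and $\sum\mathbb EX_k^2\preceq\rho I$, then
$$\mathbb P\Big(\Big\|\sum X_k\Big\|_{\rm op}\ge\tfrac12\Big)\le2D\,e^{-3/(28\rho)}.$$

**Šidák's inequality** (Šidák, 1967). The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**Blaschke–Santaló inequality** (Schneider, 2014). Let $P\subset\mathbb R^n$ be a symmetric convex body with support function $h_P$ and the same volume as a ball of radius $\varrho$. For $\varphi$ uniform on the unit sphere, $\mathbb E\,h_P(\varphi)^{-n}\le\varrho^{-n}$.

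## Appendix B. Proof of Proposition 1

Index $k$ is deleted exactly when $\mathcal K_{\mathcal I\setminus\{k\}}=\mathcal K_{\mathcal I}$. Hence $\mathcal K_{\mathcal I}=\mathcal K$ throughout, and (ii) follows.

If $k$ is kept, the convex set $\mathcal K_{\mathcal I\setminus\{k\}}$ contains a point with $\hat g_k<0$. It also contains $(0,0)$, where $\hat g_k>0$. A point between them has $\hat g_k=0$ and lies in $\mathcal K$. This proves (i).

The program defining the test is strictly feasible at $(0,\xi I)$ for small $\xi>0$. By semidefinite duality, a deleted $g_k$ belongs to $\mathcal Q_1(\mathcal I\setminus\{k\})$. Deleting it therefore changes no $\mathcal Q_\kappa$.

Finally, suppose $\delta\notin\mathcal S$ satisfies all active constraints. The segment from $0$ to $\delta$ leaves $\mathcal S$ through a zero of a constraint that is negative at $\delta$. That constraint is active, a contradiction. ∎

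## Appendix C. Proof of Theorem 2

By conditioning, we may take the regressors to be deterministic. Almost surely $\|\epsilon_k\|<1$ for all $k$. Measurements with $\Phi_k=0$ are then inactive and deleted, so we discard them.

### C.1 Two Inequalities on $\mathcal K$

For $(\delta,Z)\in\mathcal K$ and every unit vector $v\in\mathbb R^m$,
$$\langle B_k,Z\rangle-2\omega_k^{\mathsf T}\Phi_k\delta\le3d_k/m,\qquad \langle B_k,Z\rangle-2v^{\mathsf T}\Phi_k\delta\le8. \tag{A1}$$

To see this, put $e=\|\epsilon_k\|$ and $x=\omega_k^{\mathsf T}\Phi_k\delta$. Since $Z\succeq\delta\delta^{\mathsf T}$, we have $\|\epsilon_k-\Phi_k\delta\|\le1$. Thus $-x\le1-e$ and $\|\Phi_k\delta\|\le1+e$. The constraint $\hat g_k\ge0$ gives
$$\langle B_k,Z\rangle-2x\le1-e^2-2(1-e)x\le(1-e)(3-e),$$
which proves the first inequality. It also gives $\langle B_k,Z\rangle\le(1+e)^2\le4$, which proves the second.

### C.2 Weights

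The next lemma is a simultaneous version of Lewis's change of density (Lewis, 1978), with weights capped as in Cohen et al. (2015). Inverses are taken on the range of the matrix.

**Lemma A1 (Simultaneous Normalization).** *For every $p\in(0,1]$ there are $t_k\in(0,\infty]$ with the following property. Put*
$$\pi_k=\min\{t_k^\alpha,p\},\qquad M_\nu=\sum_{t_k<\infty}\frac{m\pi_k}{t_k^\nu}B_k\quad(\nu=1,2).$$
*Then $\sum_k\pi_k\le2n$, and $m\operatorname{tr}(B_kM_\nu^{-1})\le t_k^\nu$ for $\nu=1,2$ whenever $t_k<\infty$.*

*Proof.* For $\xi\in(0,1]$ and $t\in(0,\infty)^N$, define
$$T_k(t)=\max_{\nu=1,2}\Big(m\operatorname{tr}\big[B_k(M_\nu(t)+\xi I)^{-1}\big]\Big)^{1/\nu}.$$
For fixed $\xi$, this map is continuous and bounded.

Let $\beta=\min\{\alpha,1\}$ and $t_0\in(0,1]$. If all $t_k\ge t_0$, then $\pi_k/t_k\le t_0^{\beta-1}$. Hence
$$T_k(t)\ge t_0^{1-\beta}\,m\operatorname{tr}\Big[B_k\Big(I+m\sum_i B_i\Big)^{-1}\Big]\ge t_0$$
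for a sufficiently small $t_0$ independent of $\xi$. Brouwer's theorem gives a fixed point with all $t_k\ge t_0$.

At this fixed point, for each $k$, the larger of the two numbers $m\,t_k^{-\nu}\operatorname{tr}[B_k(M_\nu+\xi I)^{-1}]$ equals one. Multiplying by $\pi_k$ and summing yields
$$\sum_k\pi_k\le\sum_{\nu}\operatorname{tr}\big[M_\nu(M_\nu+\xi I)^{-1}\big]\le2n.$$

Let $\xi\to0$ along a subsequence on which the fixed points converge in $[t_0,\infty]^N$. The weights and the matrices $M_\nu$ converge too. For every $\xi'>0$, the limit satisfies $m\operatorname{tr}[B_k(M_\nu+\xi'I)^{-1}]\le t_k^\nu$. Now let $\xi'\to0$. ∎

Let $L\ge3+\log n$ be an integer, to be fixed in Section C.4. Define
$$f_j=\frac1{3j(j+1)},\qquad p_j=\frac{af_j}{10(j+L)}\qquad(j\ge1),$$
and apply Lemma A1 with $p=p_L$. Until Section C.6, we use only the indices with $t_k<\infty$.

Write $M_1=\bar M\otimes I_r$. Let $\bar Z\succeq0$ be the partial trace of $Z$, so that $\langle B_k,Z\rangle=\langle\bar B_k,\bar Z\rangle$. Set
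$$u_k(v)=-\frac m{t_k}M_2^{-1/2}\Phi_k^{\mathsf T}v,\qquad \tilde\delta=M_2^{1/2}\delta,$$
$$W_k=\frac m{t_k}\bar M^{-1/2}\bar B_k\bar M^{-1/2},\qquad \tilde Z=\bar M^{1/2}\bar Z\bar M^{1/2}.$$
Then
$$\langle u_k(v),\tilde\delta\rangle=-\frac m{t_k}v^{\mathsf T}\Phi_k\delta,\qquad\langle W_k,\tilde Z\rangle=\frac m{t_k}\langle B_k,Z\rangle. \tag{A2}$$

Put $U_k=\int u_k(v)u_k(v)^{\mathsf T}d\sigma(v)=m\,t_k^{-2}M_2^{-1/2}B_kM_2^{-1/2}$. We work on the ranges of $M_2$ and $\bar M$, where Lemma A1 gives
$$\sum\pi_kU_k=I,\qquad\sum\pi_kW_k=I,\qquad\operatorname{tr}U_k\le1,\qquad\operatorname{tr}W_k\le1/r. \tag{A3}$$

### C.3 Independent Batches

Call $k$ *light at level $j$* if $\pi_k\le p_j$, and *heavy at level $j$* otherwise. Every index is light at the levels $j\le L$.

Give each index one label $(\ell,j)$, consisting of a colour $\ell\in\{1,2,3\}$ and a level $j\ge1$. The *rates* of batch $(\ell,j)$ are
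$$q_k=\begin{cases}\pi_k/f_j&\text{if $k$ is light at level $j$ and has label $(\ell,j)$},\\ \pi_k&\text{if $k$ is heavy at level $j$},\\0&\text{otherwise.}\end{cases}$$

**Lemma A2 (Balanced Labels).** *There is a deterministic labelling for which every batch satisfies*
$$\tfrac12I\preceq\sum q_kU_k\preceq\tfrac32I,\qquad\tfrac12I\preceq\sum q_kW_k\preceq\tfrac32I,\qquad\sum q_k\le3n. \tag{A4}$$

*Proof.* Label the indices independently, choosing $(\ell,j)$ with probability $f_j$. In each batch, $\mathbb Eq_k=\pi_k$.

The matrices $\Gamma_k=\operatorname{diag}(U_k,W_k,1/(2n))$ have size at most $2n+1$. They satisfy $0\preceq\Gamma_k\preceq I$ and $\sum\pi_k\Gamma_k\preceq I$. The summands $(q_k-\pi_k)\Gamma_k$ vanish for heavy indices, so they meet the matrix Bernstein conditions with $\rho=p_j/f_j$. Since $a\le1$, batch $(\ell,j)$ violates (A4) with probability at most $6ne^{-j-L}$. The sum over all batches is at most $18e^{-3}/(e-1)<1$. ∎

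Fix such a labelling. In each batch, attach to every $k$ with $q_k>0$ a pair $(\chi_k,v_k)$. Here $\chi_k$ is Bernoulli with mean $q_k$, and $v_k$ has law $\sigma$ given $\chi_k=1$. The pairs are constructed as follows.

- **Light indices.** We have $q_k\le a$. By Assumption 1, the measure $\mathbb P(d_k\le(q_k/a)^{1/\alpha},\,\omega_k\in\cdot\,)$ dominates $q_k\sigma$. Thinning with auxiliary randomness gives a pair with $v_k=\omega_k$, such that $\chi_k=1$ implies $d_k\le(q_k/a)^{1/\alpha}$.
- **Heavy indices.** Draw the pair from fresh auxiliary randomness.

Each $\epsilon_k$ is used in at most one batch. Thus all pairs in all batches are independent, and the batches of the two other colours are independent of $\epsilon_k$.

Write $u_k=u_k(v_k)$, and define
$$\tau_j=\begin{cases}3(af_j)^{-1/\alpha}&\text{if } j\le L,\\8m\,p_j^{-1/\alpha}&\text{if } j>L.\end{cases}$$
Whenever $\chi_k=1$ in a batch of level $j$,
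$$\langle W_k,\tilde Z\rangle+2\langle u_k,\tilde\delta\rangle\le\tau_j\qquad\text{on }\mathcal K. \tag{A5}$$
For light indices, this follows from (A2), the first inequality in (A1), and $\pi_k\le t_k^\alpha$. For heavy indices, use the second inequality and $t_k>p_j^{1/\alpha}$. Since $\langle W_k,\tilde Z\rangle\ge0$, (A5) also gives $\langle u_k,\tilde\delta\rangle\le\tau_j$.

### C.4 One Batch

Fix $\gamma=4\max\{\alpha,1\}$. Within one batch, put
$$X(x)=\sum_k\chi_k\langle u_k,x\rangle_+\,u_k,\qquad G=\sum_k\chi_kW_k.$$

**Lemma A3 (Contraction).** *There is $\eta\in(0,1]$, depending only on $\alpha$, such that for every fixed vector $x$ and matrix $R$,*
$$[x-\eta X(x)]_\gamma\le(1-\eta/8)\|x\|,\qquad[R-\eta GR]_\gamma\le(1-\eta/8)\|R\|, \tag{A6}$$
$$\Big[\sum\chi_k\langle u_k,x\rangle_+\Big]_\gamma\le C\sqrt n\,\|x\|,\qquad[G^{1/2}R]_\gamma\le C\|R\|, \tag{A7}$$
$$\Big[\sum\chi_k\Big]_\gamma\le Cn,\qquad\Big[\sum\chi_ku_k\Big]_\gamma\le C\sqrt n. \tag{A8}$$

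*Proof.* All constants in this proof depend only on $\gamma$. Let $s\in\{2,\gamma\}$. By Cauchy–Schwarz, moment comparison on the sphere, (A3) and (A4),
$$\sum_k\mathbb E\big[\chi_k|\langle u_k,x\rangle|^s(1+\|u_k\|^s)\big]\le C\sum_kq_k(x^{\mathsf T}U_kx)^{s/2}\le C\|x\|^s.$$
Since $0\preceq W_k\preceq I$, we also have
$$\sum_kq_k\|W_kR\|^s\le\|R\|^{s-2}\sum_kq_k\operatorname{tr}(R^{\mathsf T}W_kR)\le\tfrac32\|R\|^s.$$
Symmetry of $\sigma$ gives $\mathbb EX(x)=\frac12\sum q_kU_kx$. Rosenthal's inequality now yields $[X(x)]_\gamma\le C\|x\|$ and $[GR]_\gamma\le C\|R\|$.

By (A4), $\langle\mathbb EX(x),x\rangle\ge\|x\|^2/4$. Taylor's formula gives, for $\eta\le1$,
$$\|x-\eta X\|^\gamma\le\|x\|^\gamma-\gamma\eta\|x\|^{\gamma-2}\langle x,X\rangle+C\eta^2(\|x\|+\|X\|)^\gamma.$$
Its expectation is at most $(1-\gamma\eta/4+C\eta^2)\|x\|^\gamma$. For small $\eta$, this is at most $(1-\eta/8)^\gamma\|x\|^\gamma$. The same argument applies to $R$, because $\langle\mathbb EGR,R\rangle\ge\|R\|^2/2$. This proves (A6).

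The first sum in (A7) has mean at most $\sum q_k(x^{\mathsf T}U_kx)^{1/2}\le\sqrt{9n/2}\,\|x\|$, and Rosenthal's inequality bounds its fluctuations by $C\|x\|$. The second bound follows from $\|G^{1/2}R\|^2\le\|GR\|\,\|R\|$.

Finally, (A8) follows from Rosenthal's inequality, $\sum q_k\le3n$ and $\mathbb E\chi_ku_k=0$. ∎

The step size $\eta$ does not depend on $L$. Choose $L=\lceil C\log(2mn)\rceil$ so large that $L\ge3+\log n$ and $(1-\eta/8)^{L/2}\le1/m$. We have $\tau_j\le Cj^{2/\alpha}$ for $j\le L$, and $\tau_j\le Cmj^{3/\alpha}$ for $j>L$. Therefore
$$\sum_{j\ge1}\tau_j(1-\eta/8)^{j-1}\le C. \tag{A9}$$

### C.5 Linear and Quadratic Certificates

**Lemma A4 (Linear Certificate).** *For each colour $\ell$ there is a random function $H_\ell\ge0$, depending only on the batches of that colour, with $[H_\ell(x)]_\gamma\le C\sqrt n\,\|x\|$ for every fixed $x$. If $x$ is fixed or independent of these batches, then almost surely*
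$$\langle x,\tilde\delta\rangle\le H_\ell(x)\qquad\text{on }\mathcal K.$$

*Proof.* Set $x_0=x$ and $x_j=x_{j-1}-\eta X_j(x_{j-1})$, where $X_j$ uses batch $(\ell,j)$. That batch is independent of $x_{j-1}$. By (A6), $[x_j]_\gamma\le(1-\eta/8)^j\|x\|$, so $x_j\to0$ almost surely. Hence
$$x=\eta\sum_{j\ge1}\ \sum_{k\text{ in batch }(\ell,j)}\chi_k\langle u_k,x_{j-1}\rangle_+\,u_k.$$
The coefficients are nonnegative. By (A5), we may take
$$H_\ell(x)=\eta\sum_{j\ge1}\tau_j\sum_{k\text{ in batch }(\ell,j)}\chi_k\langle u_k,x_{j-1}\rangle_+.$$
The moment bound follows from (A7) and (A9). For independent random $x$, condition on $x$. ∎

**Lemma A5 (Quadratic Certificate).** *Fix an index $k$, and let $\ell,\ell'$ be the two colours other than its own. There is a random variable $Q_k\ge0$, depending only on the batches of these colours, such that $\mathbb EQ_k^\alpha\le C(n/r)^\alpha$ and almost surely*
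$$\langle W_k,\tilde Z\rangle\le Q_k\qquad\text{on }\mathcal K.$$

*Proof.* Let $G_j$ be the matrix $G$ of batch $(\ell,j)$. Set $R_0=W_k^{1/2}$ and $R_j=R_{j-1}-\eta G_jR_{j-1}$. By (A3) and (A6),
$$[R_j]_\gamma\le(1-\eta/8)^jr^{-1/2}.$$
Thus $R_0=\eta\sum_jG_jR_{j-1}$ almost surely. Multiplying by $\tilde Z^{1/2}$ and taking Frobenius norms gives
$$\langle W_k,\tilde Z\rangle^{1/2}\le\eta\sum_j\langle G_j,\tilde Z\rangle^{1/2}\,\|G_j^{1/2}R_{j-1}\|.$$

Sum (A5) over batch $(\ell,j)$, and bound the resulting linear term using the independent colour $\ell'$. On $\mathcal K$, we obtain
$$\langle G_j,\tilde Z\rangle\le D_j:=\tau_j\sum_i\chi_i+2H_{\ell'}\Big(-\sum_i\chi_iu_i\Big).$$
By (A8), Lemma A4 and $\tau_j\ge1$, we have $[D_j]_\gamma\le C\tau_jn$.

Define $Q_k^{1/2}=\eta\sum_jD_j^{1/2}\|G_j^{1/2}R_{j-1}\|$. Hölder's inequality, (A7) and (A9) give
$$[Q_k^{1/2}]_{\gamma/2}\le C\sum_j\sqrt{\tau_jn/r}\,(1-\eta/8)^{j-1}\le C\sqrt{n/r}.$$
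Since $\gamma/2\ge2\alpha$, the claim follows. ∎

### C.6 Counting

The indices with $t_k^\alpha>p$, including those with $t_k=\infty$, have $\pi_k=p$. Their number is at most
$$2n/p\le CnL^3\le Cn(n^{\alpha/2}+\log^3m).$$
We count all of them in both bounds.

Now fix $k$ with $t_k^\alpha=\pi_k$, and let $\ell$ be a colour other than its own. If $\hat g_k(\delta,Z)=0$ at a point of $\mathcal K$, then (A2) gives
$$d_k\le m(1-\|\epsilon_k\|^2)=2\|\epsilon_k\|\,t_k\langle u_k(\omega_k),\tilde\delta\rangle+m\langle B_k,Z\rangle.$$
By Lemma A4,
$$d_k\le2t_kH_\ell(u_k(\omega_k))+m\langle B_k,Z\rangle. \tag{A10}$$

The upper bound in Assumption 1 implies, by approximation with countably valued functions, that every Borel $\psi\ge0$ satisfies
$$\mathbb P\big(d_k\le\psi(\omega_k)\big)\le b\int\psi^\alpha\,d\sigma. \tag{A11}$$

**Survivors.** The last term of (A10) is at most $t_kQ_k$. The pair $(H_\ell,Q_k)$ is independent of $\epsilon_k$. Conditioning on it and using Proposition 1(i), we find
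$$\mathbb P(k\text{ survives})\le b\pi_k\,\mathbb E\int\big(2H_\ell(u_k(v))+Q_k\big)^\alpha d\sigma(v)\le C\pi_k\big[n^{\alpha/2}+(n/r)^\alpha\big].$$
Summing over $k$ and using $\sum\pi_k\le2n$ proves (1).

**Active constraints.** If $k$ is active, then (A10) holds at a point with $Z=\delta\delta^{\mathsf T}$. There,
$$m\langle B_k,Z\rangle=2t_k^2\int\langle u_k(v),\tilde\delta\rangle_+^2\,d\sigma(v)\le2t_k^2Y_k,\qquad Y_k=\int H_\ell(u_k(v))^2\,d\sigma(v).$$
The variable $Y_k$ is determined by $H_\ell$, and $[Y_k]_{\gamma/2}\le Cn$. Put $y=\pi_kn^{\alpha/2}$. By (A11),
$$\mathbb P(k\text{ is active})\le\min\{1,C(y+y^2)\}\le Cy.$$
Summing proves (2). ∎

## Appendix D. Proof of Theorem 3

Put $s_i=m(1-\|\epsilon_i\|^2)$, so that $d_i\le s_i\le2d_i$. Fix $k$, and let
$$P=\{x\in\mathbb R^n\mid\langle\varphi_i,x\rangle^2\le s_i\ \text{ for all } i\ne k\}.$$
For $x\in P$, the point $(0,xx^{\mathsf T}/m)$ satisfies every relaxed constraint other than the $k$th. By Proposition 1(ii), $k$ survives whenever $h_P(\varphi_k)^2>2d_k$.

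If $N\le n$, then $P$ contains a line, so $h_P(\varphi_k)=\infty$ almost surely and we are done. Otherwise, $P$ is almost surely a symmetric convex body.

Let $\mu$ be the centered Gaussian measure with covariance $wI$, where $w=(n/N)^{1/\alpha}$. Šidák's inequality and the Gaussian tail bound give
$$\mu(P)\ge\prod_{i\ne k}\big(1-e^{-d_i/(2w)}\big).$$
For each factor,
$$\mathbb E\big[-\log(1-e^{-d_i/(2w)})\big]=\int_0^\infty\frac{\mathbb P(d_i\le wx)}{2(e^{x/2}-1)}\,dx\le Cw^\alpha=\frac{Cn}{N}.$$
By Markov's inequality, $\mu(P)\ge e^{-Cn}$ with probability at least $1/2$.

On this event, $\operatorname{vol}P\ge(2\pi w)^{n/2}e^{-Cn}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Thus $P$ has the volume of a ball of radius $\varrho\ge c\sqrt{wn}$.

The vector $\varphi_k$ is independent of $P$. The Blaschke–Santaló and Markov inequalities give
$$\mathbb P\big(h_P(\varphi_k)\le\varrho/2\ \big|\ P\big)\le2^{-n}\le\tfrac12.$$
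Hence $h_P(\varphi_k)^2>cwn$ with probability at least $1/4$. This event is independent of $d_k$, so
$$\mathbb P(k\text{ survives})\ge\frac a4\min\{1,cwn/2\}^\alpha\ge c\min\{1,n^{1+\alpha}/N\}.$$
Summing over $k$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Put $h_N=(b_0N)^{-1/\alpha}$, and substitute $(h_N\delta,h_NZ)$ for $(\delta,Z)$. The relaxed constraints become
$$\langle\zeta_{N,k},(\delta,Z)\rangle\le1,\qquad\zeta_{N,k}=\frac{h_N}{1-\|\epsilon_k\|^2}\big(-2\Phi_k^{\mathsf T}\epsilon_k,\ B_k\big).$$
The rescaled set $\mathcal K_N$ is defined by these constraints and $Z\succeq h_N\delta\delta^{\mathsf T}$. The rescaled set $\mathcal S_N$ is obtained by requiring $Z=h_N\delta\delta^{\mathsf T}$.

**Poisson limit.** Take a Poisson process of triples $(\Phi,v,s)$ with intensity $\lambda(d\Phi)\,\sigma(dv)\,\alpha s^{\alpha-1}ds$. Let $\Xi$ consist of the nonzero points
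$$(-2\Phi^{\mathsf T}v,\ \Phi^{\mathsf T}\Phi)/s.$$
By the moment condition, $\Xi$ has finitely many points outside each neighbourhood of zero.

Let $f\ge0$ be bounded, continuous and zero near the origin. Write
$$\mathbb E\big[1-e^{-f(\zeta_{N,k})}\,\big|\,\mathcal F_k\big]=\psi_N(\Phi_k)/N.$$
By Assumption 2(b), $\psi_N(\Phi)=O(1+\|\Phi\|^{2\alpha})$ uniformly in $N$. Moreover, $\psi_N$ converges locally uniformly to the continuous function
$$\psi(\Phi)=\iint\Big(1-e^{-f((-2\Phi^{\mathsf T}v,\,\Phi^{\mathsf T}\Phi)/s)}\Big)\,\sigma(dv)\,\alpha s^{\alpha-1}ds.$$
Truncating in $\|\Phi\|$ and using Assumption 2(c), we obtain, in probability,
$$\frac1N\sum_k\psi_N(\Phi_k)\to\int\psi\,d\lambda,\qquad\frac1N\max_k\psi_N(\Phi_k)\to0.$$
Let $\Lambda_k=\prod_{i\le k}(1-\psi_N(\Phi_i)/N)$. Then $\Lambda_N\to\Lambda:=\exp(-\int\psi\,d\lambda)$ in probability.

We use the conditioning argument of Jakubowski (1986). The process $\Lambda_k^{-1}\exp(-\sum_{i\le k}f(\zeta_{N,i}))$ is a martingale of mean one. Since $\Lambda_k$ is $\mathcal F_k$-measurable, we may stop it just before $\Lambda_k$ falls below $\Lambda/2$. The stopped martingale is bounded, and it is stopped early with probability tending to zero. Therefore
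$$\mathbb E\exp\Big(-\sum_kf(\zeta_{N,k})\Big)\to\Lambda.$$
This is the Laplace functional of $\Xi$, so the point processes converge in distribution to $\Xi$. By Skorokhod's theorem, we may assume that their points converge almost surely, one to one, away from the origin.

**Compactness.** Define
$$\mathcal K_\infty=\{(\delta,Z)\mid Z\succeq0,\ \langle\zeta,(\delta,Z)\rangle\le1\ \ \forall\zeta\in\Xi\},\qquad\mathcal S_\infty=\{\delta\mid(\delta,0)\in\mathcal K_\infty\}.$$
The law of $\Phi^{\mathsf T}v$ is symmetric and not concentrated on a hyperplane. Hence $\Xi$ almost surely has a finite subset $\Xi_0$ whose vector components positively span $\mathbb R^n$. The matrix components of $\Xi_0$ then have a positive definite sum.

If $Z\succeq0$ and $\langle\zeta,(\delta,Z)\rangle\le0$ for all $\zeta\in\Xi_0$, it follows first that $\delta=0$ and then that $Z=0$. So $\max_{\zeta\in\Xi_0}\langle\zeta,\cdot\rangle$ has a positive minimum on the unit sphere of the cone $\{Z\succeq0\}$. A positive lower bound persists under small perturbations of $\Xi_0$.

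Consequently, $\mathcal K_\infty$ and all $\mathcal K_N$ with $N$ large lie in one ball, of radius $\varrho$ say. Points of norm at most $1/(2\varrho)$ satisfy $\langle\zeta,\cdot\rangle\le1/2$ on these sets. Only finitely many other points need to be considered.

**Proof of (i).** For $\zeta\in\Xi$, let $h(\zeta)$ be the supremum of $\langle\zeta,\cdot\rangle$ over the set defined like $\mathcal K_\infty$ but with $\zeta$ omitted. Given the other points and $(\Phi,v)$, at most one value of $s$ gives $h(\zeta)=1$. By the Mecke formula, almost surely $h(\zeta)\ne1$ for all $\zeta\in\Xi$.

Suppose $h(\zeta)<1$. Every limit of points of $\mathcal K_N$ lies in $\mathcal K_\infty$. By compactness, the approximating constraint holds on $\mathcal K_N$ with a fixed positive margin for large $N$. It is deleted by Proposition 1(i).

Suppose $h(\zeta)>1$. Some $(\delta,Z)$ with $Z\succeq0$ violates only this constraint. Shrink this point slightly, and add a sufficiently small multiple of $I$ to $Z$. It still violates the constraint, it satisfies all the others with a uniform margin, and $Z\succ0$. For large $N$, it satisfies $Z\succeq h_N\delta\delta^{\mathsf T}$ and violates only the approximating constraint. That constraint survives by Proposition 1(ii).

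Thus, whatever the order of testing, $\mathsf F_N$ eventually equals $\mathsf F_\infty:=\#\{\zeta\in\Xi\mid h(\zeta)>1\}$.

Apply the same argument to the points $(\delta,h_N\delta\delta^{\mathsf T})$ and their limits $(\delta,0)$. It shows that $\mathsf A_N$ eventually equals the number $\mathsf A_\infty$ of facets of $\mathcal S_\infty$. It also shows that, for large $N$, no active constraint is redundant, and the inactive ones hold on $\mathcal S_N$ with a common margin independent of $N$.

**Proof of (ii).** Independent regressors with law $\lambda$, independent of the noise, satisfy Assumption 2. They therefore have the same limit. Apply Theorem 2 to them and use Fatou's lemma.

**Proof of (iii).** For large $N$, no valid test deletes an active constraint. Let $\mathcal A$ be the active set. It suffices to show that every inactive $g_k$ belongs to $\mathcal Q_2(\mathcal A)$.

The concave constraints in $\mathcal A$ define $\mathcal S_N$ and hold strictly at zero. By convex duality, every affine function that is nonnegative on $\mathcal S_N$ lies in $\mathcal Q_1(\mathcal A)$. For each coordinate, the identity
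$$2\varrho(\varrho^2-\delta_i^2)=(\varrho+\delta_i)^2(\varrho-\delta_i)+(\varrho-\delta_i)^2(\varrho+\delta_i)$$
then shows that $n\varrho^2-\|\delta\|^2\in\mathcal Q_2(\mathcal A)$.

An inactive $g_k$ is a positive multiple of $1-\langle z,\delta\rangle-h_N\delta^{\mathsf T}D\delta$, where $(z,D)=\zeta_{N,k}$. These points are bounded uniformly in $k$ and large $N$. By the margin obtained above, there is $\xi>0$ with $1-\xi-\langle z,\delta\rangle\ge0$ on $\mathcal S_N$ for all inactive $k$ and large $N$. Now write
$$1-\langle z,\delta\rangle-h_N\delta^{\mathsf T}D\delta=\big(1-\xi-\langle z,\delta\rangle\big)+\big(\xi-h_N\delta^{\mathsf T}D\delta\big).$$
The first term lies in $\mathcal Q_1(\mathcal A)$. The second lies in $\mathcal Q_2(\mathcal A)$ once $h_N\|D\|n\varrho^2\le\xi$. ∎

## Appendix F. Related Work

Statistical analyses of SME have mainly concerned the size of the membership set. Powell and Whitehouse (2016) treat random frames with uniform noise. Li et al. (2024), Xu and Li (2024), and Musavi et al. (2026) bound the diameter for dynamical systems. Walter and Piet-Lahanier (1989) maintain an exact polyhedral description, and Cotorruelo et al. (2020) use SOS tests to eliminate polynomial constraints. The algorithm analysed here, and the experimental observation that it keeps few constraints, are due to Tang et al. (2024).

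The closest mathematical results concern active constraints. For $\Phi_k=I$, the membership set is an intersection of random translates of the noise set. Fodor et al. (2014) found a finite limiting face count for discs. Marynych and Molchanov (2022) obtained Poisson limits for general convex bodies, and Appendix E follows their point-process approach. Hörrmann et al. (2015) and Kabluchko (2023) studied the isotropic Poisson polytopes in high dimension. The exponent $1+\alpha/2$ in that model is Kabluchko's.

The iteration in Lemma A4 is a batched randomized Kaczmarz method for inequalities (Strohmer and Vershynin, 2009; Leventhal and Lewis, 2010). Building a dual certificate from fresh batches is the golfing scheme of Gross (2011). Estimating the volume of an intersection of slabs through Šidák's inequality is an argument of Gluskin (1989).

**Position of our results.** To our knowledge, the output size of semidefinite pruning has not been analysed before. The geometric results above do not bound it, since most survivors can be inactive. Theorems 2 and 3 determine its worst-case order at every sample size. The upper bound requires no isotropy, excitation or common distribution of the regressors.
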